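# Agnostic Online Learning with Infinitely Many Nasty Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the nasty experts model, an adversary may misreport the losses of every expert by a total of $C$, and the learner pays the true losses. Known bounds are of order $C\log K$ for $K$ experts, one of which is perfect. We remove both the perfect expert and the finiteness of the class. We give a black-box reduction that adds only $O(\epsilon T+C(d_\epsilon+1)\log T)$ to the regret of any online learner over $T$ rounds, where $d_\epsilon$ is the sequential fat-shattering dimension. For classes of Littlestone dimension $d$, the worst-case minimax regret is $\Theta(\sqrt{dT}+Cd\log T)$ whenever $Cd\le T^{1-\Omega(1)}$. For online convex optimization, we determine the minimax regret up to logarithmic factors on *every* weakly compact convex domain and for *every* norm. It is the noise-free regret plus $\inf_\epsilon\{\epsilon T+Cd_\epsilon\}$, where the dimension is now that of the linear losses. On the $k$-dimensional Euclidean ball this gives $\tilde\Theta(\sqrt T+\min\{Ck,\,C^{1/3}T^{2/3}\})$.**

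## I. Introduction

Papagiannis, Szpankowski and Wu [11] introduced a form of corrupted feedback in which each expert has its own budget $C$. The adversary can lie in every round, provided that it does not keep lying about the same experts. They showed that the minimax true loss is $\Theta(C\log K)$ when there are $K$ experts and one of them has zero loss.

Without noise, online learning needs neither assumption. One competes with the best expert, however large its loss, and $\log K$ is replaced by a combinatorial dimension [4], [9], [12]. We ask whether this theory survives nasty noise.

There are two obstacles. First, without a perfect expert no expert can be discarded for good. The learner must keep moving, and each expert it moves to may still have its whole budget. Second, the usual reduction from infinite to finite classes fails. It uses a sequential cover, whose elements are not experts and so have neither reported losses nor budgets. The cover is also indexed by the true losses, which the learner never sees.

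*a) Summary of Results:* We show that the price of nasty noise is *additive*. Theorem 1 places a filter between the feedback and an arbitrary noise-free learner. The learner keeps its guarantee, with the same leading constant, up to a term governed by the sequential fat-shattering dimension. No convexity, topology or measurability is assumed.

Theorem 2 shows that this term is optimal for Littlestone classes, including its factor $\log T$. Theorem 3 goes beyond worst-case optimality for convex losses: it gives upper and lower bounds that match, up to logarithms, for each domain and norm.

*b) Related Work:* The closest works are [11] and its sequel [13], which obtains risk $\tilde\Theta(C\log K)$ without knowledge of $C$. Amir et al. [2] corrupt i.i.d. losses. Robust online convex optimization [14], [15] measures corruption round by round, rather than expert by expert. Foster et al. [7] study a related well-specified model in which feedback arrives through offline estimators. They obtain a similar product bound for finite classes and characterize binary learnability by the Littlestone dimension.

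We borrow several ideas. Exponentially growing prices come from online load balancing and packing [3], [5]. Branching over version spaces comes from [4], [9], [12], and fractional covers appear in [1]. The dichotomy in Lemma 1 is modeled on the proper learning argument of Hanneke, Livni and Moran [8]. Our lower bounds hide one choice per epoch, as in [11]. The convex one uses maxima of affine functions, as in [10].

## II. Problem Setup

A problem consists of a set $\mathcal A$ of actions, a nonempty set $\mathcal X\subseteq\mathcal A$ of experts, and a class $\mathcal L$ of losses $\ell:\mathcal A\to[0,1]$. In round $t=1,\dots,T$:

1. Nature fixes a hidden true loss $\ell_t\in\mathcal L$.
2. The learner plays $a_t\in\mathcal A$.
3. Nature shows an arbitrary function $\tilde\ell_t:\mathcal X\to[0,1]$.

The only constraint is the budget

$$\sum_{t=1}^T|\ell_t(x)-\tilde\ell_t(x)|\le C\qquad\text{for every }x\in\mathcal X.\tag{1}$$

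With $L^*=\inf_{x\in\mathcal X}\sum_t\ell_t(x)$, the minimax regret is

$$\mathsf{reg}_{T,C}=\inf_{\text{learner}}\ \sup_{\ell^T,\tilde\ell^T}\Big\{\sum_{t=1}^T\ell_t(a_t)-L^*\Big\}.$$

We write $\mathsf{reg}_T$ for the value of the noise-free game, in which $\ell_t$ itself is shown. Clearly $\mathsf{reg}_{T,C}\ge\mathsf{reg}_T$. We assume $T\ge4$ and $1\le C\le T$. Logarithms are natural unless a base is given, and hidden constants are absolute.

Learners are deterministic. Randomization is modeled by *mixed actions*: $\mathcal A$ is the set of finitely supported distributions on $\mathcal X$, and $\ell(p)=\langle p,\ell\rangle$. The model of [11] is the case $\mathcal X=[K]$, $\mathcal L=[0,1]^K$ with mixed actions, under the extra promise $L^*=0$.

Let $\mathcal G$ be a class of functions on $\mathcal X$, and let $V\subseteq\mathcal X$. Consider a complete binary tree of depth $n$ whose internal nodes carry pairs $(g,\theta)\in\mathcal G\times\mathbb R$. It is *$\epsilon$-shattered* by $V$ if each path $\sigma\in\{\pm1\}^n$ has a point $x_\sigma\in V$ with

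$$\sigma_j\big(g_{\sigma_{<j}}(x_\sigma)-\theta_{\sigma_{<j}}\big)\ge\epsilon\qquad\text{for all }j\le n.\tag{2}$$

The supremum of such $n$ is the *sequential fat-shattering dimension* $\dim_\epsilon(V,\mathcal G)$ [12]. The empty set has dimension $-1$. For binary classes and $0<\epsilon\le1/2$, this is the Littlestone dimension.

## III. Main Results

**Theorem 1.** *Let $\lambda\in[1,2]$, and suppose that a learner $\mathsf B$ guarantees $\sum_t\ell_t(a_t)\le\lambda L^*+R$ in the noise-free game. Then there is a learner for the noisy game, using $\mathsf B$ as a black box, that guarantees*

$$\sum_{t=1}^T\ell_t(a_t)\le\lambda L^*+R+E,$$

*with either of the following values of $E$:*

- *(a) $E=20\epsilon T+O\big(C(d+1)\log T\big)$, for any $\epsilon\ge1/T$ with $d=\dim_\epsilon(\mathcal X,\mathcal L)<\infty$;*
- *(b) $E=O(C\log K)$, if $|\mathcal X|=K\ge2$.*

*If $C$ is unknown, the same bounds hold with $C\log(2C)$ in place of $C$.*

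Taking $\lambda=1$ gives $\mathsf{reg}_{T,C}\le\mathsf{reg}_T+E$. For example, every binary class of Littlestone dimension $d\ge1$, finite or not, has $\mathsf{reg}_T=\tilde O(\sqrt{dT})$ with mixed actions [8]. Hence its noisy regret is $\tilde O(\sqrt{dT}+Cd)$.

One might expect that $d$ can simply replace $\log K$ in part (b). Our second result shows that it cannot, even for $d=1$.

**Theorem 2.** *Let $\mathsf{reg}^*_{T,C,d}$ be the supremum of $\mathsf{reg}_{T,C}$ over all finite $\mathcal X$ and all $\mathcal L\subseteq\{0,1\}^{\mathcal X}$ of Littlestone dimension at most $d$, with mixed actions. If $d\ge1$ and $T\ge4Cd$, then*

$$\Omega\Big(\sqrt{dT}+Cd\log\frac{T}{Cd}\Big)\le\mathsf{reg}^*_{T,C,d}\le O\big(\sqrt{dT}+Cd\log T\big).$$

*The second term of the lower bound holds even when $L^*=0$.*

We next consider online convex optimization. Let $\mathcal A=\mathcal X$ be a weakly compact convex set of diameter one in a Banach space. Let $\mathcal L$ consist of all convex 1-Lipschitz functions $\mathcal X\to[0,1]$. Randomization does not help here, by Jensen's inequality.

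The dimension of $\mathcal L$ can be infinite even when $\mathsf{reg}_T=O(\sqrt T)$, as happens on a Hilbert ball. The relevant class is instead $\mathcal G_{\rm lin}\subseteq\mathcal L$, consisting of the $[0,1]$-valued functions $\langle u,\cdot\rangle+b$ with $\|u\|_*\le1$. Define

$$\Psi=\inf_{\epsilon>0}\big\{\epsilon T+C\dim_\epsilon(\mathcal X,\mathcal G_{\rm lin})\big\}.$$

**Theorem 3.** *For every such domain and norm,*

$$\max\Big\{\mathsf{reg}_T,\ \Omega\Big(\frac{\Psi}{\log\log T}\Big)\Big\}\le\mathsf{reg}_{T,C}\le\mathsf{reg}_T+O(\Psi\log T).$$

*The upper bound allows arbitrary noisy losses. The lower bound in terms of $\Psi$ holds even if the noisy losses belong to $\mathcal L$ and $L^*=0$.*

*a) Implications:* We record three special cases.

*Finite classes.* For $K\ge4$ unrestricted experts and $T\ge C\log_2K$, the noise-free regret is $\Theta(\sqrt{T\log K})$ [6]. Theorem 1(b) and the $\Omega(C\log K)$ lower bound of [11] therefore give

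$$\mathsf{reg}_{T,C}=\Theta\big(\sqrt{T\log K}+C\log K\big).$$

Exponential weights with learning rate one has loss at most $2L^*+2\log K$ [6, Theorem 2.4]. Taking $\lambda=2$ thus also recovers the $O(C\log K)$ bound of [11] and, for unknown $C$, an $\tilde O(C\log K)$ bound as in [13].

*Fast rates.* Take any class of 1-Lipschitz losses on a set of diameter one in $\mathbb R^k$. Applying Theorem 1(b) with a $1/T$-net as the set of experts adds $O(Ck\log T)$ to the regret. A logarithmic regret bound therefore stays logarithmic in $T$.

*Euclidean balls.* For the ball of radius $1/2$ in dimension $k\le\infty$,

$$\min\Big\{k,\Big\lfloor\frac1{4\epsilon^2}\Big\rfloor\Big\}\le\dim_\epsilon(\mathcal X,\mathcal G_{\rm lin})\le\min\Big\{k\log_2\Big(1+\frac1{2\epsilon}\Big),\frac1{4\epsilon^2}\Big\}.$$

The lower bound uses coordinate functions and $x_\sigma=\epsilon\sigma$. The first upper bound holds because the points $x_\sigma$ are $2\epsilon$-separated. For the second, sum (2) over $j$ and average over $\sigma$ to get $n\epsilon\le\sqrt n/2$. Since $\mathsf{reg}_T=\Theta(\sqrt T)$ [6], [16], Theorem 3 gives

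$$\mathsf{reg}_{T,C}=\tilde\Theta\big(\sqrt T+\min\{Ck,\ C^{1/3}T^{2/3}\}\big).$$

Up to logarithms, a budget of $\sqrt T$ is harmless in fixed dimension. In high dimension, a budget of one already raises the regret to $T^{2/3}$.

## IV. Proof of Theorem 1

After each round, the filter chooses a loss $\hat\ell_t\in\mathcal L$ and passes it to $\mathsf B$. It makes $\hat\ell_t$ as bad as possible for the action just played, subject to a price for disagreeing with $\tilde\ell_t$. We show that this choice nearly covers the learner's true loss (Lemma 2) and does not greatly overcharge any expert (Lemma 3).

In a finite class, each expert has its own price. In general, we attach prices to averages of experts, which we construct first.

A *mean* is a positive linear functional $q$ on the bounded functions on $\mathcal X$, with $\langle q,1\rangle=1$. For finite $\mathcal X$, this is a probability vector. The set of means is weak\* compact. By (1), every mean obeys the budget:

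$$\sum_t\langle q,|\ell_t-\tilde\ell_t|\rangle\le C.\tag{3}$$

Means are used only inside the filter and are never played.

Let $\mathcal G=\mathcal L\cup\{1-\ell:\ell\in\mathcal L\}$. This class has the same dimension as $\mathcal L$, since the two subtrees of a node can be swapped. Write $\dim V=\dim_\epsilon(V,\mathcal G)$, and set $\delta=1/(4T^2)\le\epsilon$. Define

$$V[q,g]=\{x\in V:\ g(x)\ge\langle q,g\rangle+5\epsilon\}.$$

A mean $q$ is a *center* of $V$ if $\dim V[q,g]<\dim V$ for every $g\in\mathcal G$.

**Lemma 1.** *For every nonempty $V\subseteq\mathcal X$ there is a finite family $\mathcal D(V)$ of triples $(V_i,q_i,w_i)$ with the following properties. Each $V_i$ is a nonempty subset of $V$ with center $q_i$. The weights $w_i$ are positive and sum to one. Finally,*

$$\sum_{i:\,x\in V_i}w_i\,\delta^{\dim V_i}\ge\delta^{\dim V}\qquad\text{for every }x\in V.\tag{4}$$

*Proof.* We use induction on $k=\dim V$. For $g\in\mathcal G$, let

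$$m(g)=\sup\big\{\theta:\ \dim\{x\in V:g(x)\ge\theta\}=k\big\}\in[0,1].$$

The set $\{x\in V:g(x)\ge m(g)+\epsilon\}$ has dimension less than $k$. So does

$$V_g=\{x\in V:\ g(x)\le m(g)-3\epsilon\}.$$

Indeed, $\{x\in V:g(x)\ge m(g)-\epsilon\}$ has dimension $k$. If $V_g$ did too, we could join their trees under the root $(g,m(g)-2\epsilon)$ and obtain $\dim V>k$.

Consider the system of inequalities

$$\langle q,g\rangle\ge m(g)-4\epsilon,\qquad g\in\mathcal G.\tag{5}$$

Suppose that every finite subsystem is solved by a finitely supported distribution on $\mathcal X$. By compactness, some mean $q$ solves the whole system. Then $V[q,g]\subseteq\{x\in V:g(x)\ge m(g)+\epsilon\}$, so $q$ is a center. We take $\mathcal D(V)=\{(V,q,1)\}$.

Otherwise there is a finite $\mathcal G_0\subseteq\mathcal G$ for which the convex hull of the vectors $(g(x)-m(g)+4\epsilon)_{g\in\mathcal G_0}$, $x\in\mathcal X$, misses the nonnegative orthant. A separating hyperplane gives a distribution $\pi$ on $\mathcal G_0$ with

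$$\mathbb E_{g\sim\pi}[m(g)-g(x)]\ge4\epsilon\qquad\text{for every }x\in\mathcal X.$$

Since $m(g)-g(x)\le1$, every $x\in V$ satisfies $\pi\{g:x\in V_g\}\ge\epsilon$. This is impossible for $k=0$, when all $V_g$ are empty, so the base case holds.

For $k\ge1$, combine the families $\mathcal D(V_g)$ over all $g$ with $\pi(g)>0$ and $V_g\ne\emptyset$, multiplying their weights by $\pi(g)$. The left side of (4) is then at least $\epsilon\delta^{k-1}\ge\delta^k$. The weights sum to at most one, so normalizing them preserves (4). □

Algorithm 1 maintains finitely many *monitors*. A monitor $v$ has a fixed set $V_v$, a fixed center $q_v$ of that set, and a price $\mu_v$. Monitors are never removed and prices never decrease.

**Algorithm 1** Pessimistic filter with parameter $c\ge1$

> Create a monitor $(V,q)$ with price $w$ for each $(V,q,w)\in\mathcal D(\mathcal X)$. In round $t$:
>
> 1. Play the action $a_t$ proposed by $\mathsf B$, and observe $\tilde\ell_t$.
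> 2. Let $P_t(\ell)=\sum_v\mu_v\langle q_v,|\ell-\tilde\ell_t|\rangle$. Choose $\hat\ell_t\in\mathcal L$ that maximizes $\ell(a_t)-P_t(\ell)$ to within $1/T$. Pass $\hat\ell_t$ to $\mathsf B$.
> 3. Multiply each $\mu_v$ by $1+\langle q_v,|\hat\ell_t-\tilde\ell_t|\rangle/c$.
> 4. Choose an *explanation* $\ell_{t,1},\dots,\ell_{t,t}\in\mathcal L$ that minimizes $\sup_{x\in\mathcal X}\sum_{s\le t}|\ell_{t,s}(x)-\tilde\ell_s(x)|$ to within one. Define the *tests*
> $$\mathcal T_t=\{\hat\ell_t,\ 1-\ell_{t,1},\ \dots,\ 1-\ell_{t,t}\}.$$
> 5. Consider each monitor $v$ present at the start of the round and each $g\in\mathcal T_t$ with $V_v[q_v,g]\ne\emptyset$. For each $(V,q,w)\in\mathcal D(V_v[q_v,g])$, create a *child* $(V,q)$ of $v$ with price $\delta w\mu_v$.

For part (b), we use one monitor per expert, with a point mass as its center and initial price $1/K$. We omit steps 4 and 5. With unrestricted losses and a mixed action $p_t$, step 2 is then explicit: set $\hat\ell_t(x)=1$ if $p_t(x)>\mu_x$, and $\hat\ell_t(x)=\tilde\ell_t(x)$ otherwise.

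Consider a run of $n\le T$ rounds, and let $M\ge1$ be the final sum of all prices.

**Lemma 2.** *The actions played satisfy*

$$\sum_{t=1}^n\big(\ell_t(a_t)-\hat\ell_t(a_t)\big)\le\Big(C-\frac c2\Big)M+c+1.$$

*Proof.* The true loss is a candidate in step 2, so

$$\ell_t(a_t)-\hat\ell_t(a_t)\le P_t(\ell_t)-P_t(\hat\ell_t)+1/T.$$

Bounding each price by its final value and using (3) gives $\sum_tP_t(\ell_t)\le CM$.

Step 3 raises the total price by exactly $P_t(\hat\ell_t)/c$. Each round has at most $2T$ tests. Hence the initial prices of all children of $v$ sum to at most $2T^2\delta=1/2$ times the final price of $v$. It follows that

$$M\le1+\frac M2+\frac1c\sum_tP_t(\hat\ell_t).$$

Thus $\sum_tP_t(\hat\ell_t)\ge c(M/2-1)$, and the lemma follows. □

In part (a), put $H=(d+1)\log(2T)$. In part (b), put $H=\log(eK)$ and $\epsilon=0$.

**Lemma 3.** *For every $x\in\mathcal X$, the errors $\xi_t=\hat\ell_t(x)-\ell_t(x)$ satisfy*

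$$\sum_{t=1}^n\xi_t\le10\epsilon n+(6C+4c)H+2c\log M.$$

*Proof.* We use $1+z\ge e^{z/2}$ for $z\in[0,1]$. In part (b), the final price of $x$ gives

$$M\ge\frac1K\exp\Big(\frac1{2c}\sum_t|\hat\ell_t(x)-\tilde\ell_t(x)|\Big).$$

Hence $\sum_t\xi_t\le C+2c\log(KM)$, which suffices.

For part (a), let $S(s)=\sum_{t=s+1}^n(\xi_t-10\epsilon)$. Suppose that a monitor $v$ is created at the end of round $s\ge0$ with price $\mu$, that $x\in V_v$, and that $\dim V_v=k$. Let $M_v$ be the final total price of $v$ and its descendants. We prove by induction on $k$ that

$$M_v\ge\mu\,\delta^k\exp\Big(\frac{S(s)-6C(k+1)}{2c}\Big).\tag{6}$$

Write $q=q_v$. Let $\tau>s$ be the first round in which $x\in V_v[q,g]$ for some $g\in\mathcal T_\tau$. If there is no such round, set $\tau=n+1$. Let $I=\{s+1,\dots,\tau-1\}$. We first show that

$$\sum_{t\in I}(\xi_t-10\epsilon)\le\sum_{t\in I}\langle q,|\hat\ell_t-\tilde\ell_t|\rangle+5C.\tag{7}$$

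We may assume $I\ne\emptyset$. Let $\ell'_t=\ell_{\tau-1,t}$ be the explanation chosen in the last round of $I$. The true losses were a candidate, so this explanation deviates from the reports by a total of at most $C+1\le2C$ at every expert. By the definition of $\tau$, for all $t\in I$,

$$\hat\ell_t(x)\le\langle q,\hat\ell_t\rangle+5\epsilon,\qquad\ell'_t(x)\ge\langle q,\ell'_t\rangle-5\epsilon.\tag{8}$$

Therefore

$$\xi_t-10\epsilon\le\langle q,\hat\ell_t-\tilde\ell_t\rangle+\langle q,\tilde\ell_t-\ell'_t\rangle+\big(\ell'_t(x)-\ell_t(x)\big).$$

Over $I$, the second term sums to at most $2C$ and the third to at most $3C$. This proves (7).

If $\tau=n+1$, then (7) and step 3 show that the final price of $v$ is at least $\mu e^{(S(s)-5C)/(2c)}$. This gives (6). It also covers $k=0$, since then every $V_v[q,g]$ is empty.

Now suppose $\tau\le n$. Since $\xi_\tau\le1\le C$, the price $\mu'$ of $v$ in step 5 of round $\tau$ satisfies

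$$\mu'\ge\mu\exp\Big(\frac{S(s)-S(\tau)-6C}{2c}\Big).\tag{9}$$

Choose $g\in\mathcal T_\tau$ with $x\in V'=V_v[q,g]$. As $q$ is a center, $\dim V'\le k-1$. Apply the induction hypothesis to the children created from $\mathcal D(V')$ whose sets contain $x$. Their families of descendants are disjoint, so (4) gives

$$M_v\ge\sum_{i:\,x\in V_i}\delta w_i\mu'\,\delta^{\dim V_i}\,e^{(S(\tau)-6Ck)/(2c)}\ge\mu'\delta^k\,e^{(S(\tau)-6Ck)/(2c)}.$$

Together with (9), this proves (6).

Finally, sum (6) over the initial monitors whose sets contain $x$, and use (4) again:

$$M\ge\delta^d\exp\Big(\frac{S(0)-6C(d+1)}{2c}\Big).$$

Taking logarithms, with $\log(1/\delta)=2\log(2T)$, proves the lemma. □

*Proof of Theorem 1.* Fix $x\in\mathcal X$, and define the overhead of a run by

$$\Delta=\sum_t\big(\ell_t(a_t)-\hat\ell_t(a_t)\big)+\lambda\sum_t\xi_t.$$

The losses passed to $\mathsf B$ lie in $\mathcal L$, so its guarantee applies to them. Over all $T$ rounds, it yields

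$$\sum_t\ell_t(a_t)\le\lambda\sum_t\ell_t(x)+R+\Delta.$$

Combine Lemmas 2 and 3, using $\lambda\le2$ and $4\log M\le M/4+8$. With $\Gamma=17H$, we obtain

$$\Delta\le\Big(C-\frac c4\Big)M+(C+c)\Gamma+20\epsilon n.\tag{10}$$

If $C$ is known, take $c=4C$. Then $\Delta\le5C\Gamma+20\epsilon T$, as required.

If $C$ is unknown, begin with $c=1$. Whenever a round ends with total price at least $16\Gamma$, double $c$ and restart the filter. The learner $\mathsf B$ is not restarted. Overheads add over runs, and (1) holds within each run.

The total price at most triples in a round, so a completed run has $16\Gamma\le M\le48\Gamma$. Leaving aside the term $20\epsilon n$, (10) bounds its overhead by $(49C-3c)\Gamma$. The corresponding bound for the last run is $(49C+c)\Gamma$. With $r$ completed runs, the total overhead is at most

$$20\epsilon T+\Gamma\big(49C(r+1)+3-2^{r+1}\big)\le20\epsilon T+O\big(\Gamma C\log(2C)\big),$$

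uniformly in $r$. Taking the infimum over $x$ completes the proof. □

## V. Proof of Theorem 2

For finite classes with mixed actions, $\mathsf{reg}_T$ is at most twice the sequential Rademacher complexity [12]. For Littlestone dimension $d$, that complexity is $O(\sqrt{dT})$ [1]. Theorem 1(a) with $\epsilon=1/T$ now gives the upper bound.

The lower bound $\Omega(\sqrt{dT})$ holds without noise [4], for example on $\{0,1\}^d$ with the losses $x_i$ and $1-x_i$. It remains to prove the following.

**Lemma 4.** *If $T\ge4Cd$, there is a finite binary class of Littlestone dimension at most $d$ on which every learner can be forced to lose $\Omega(Cd\log(T/(Cd)))$ while $L^*=0$.*

*Proof.* Let $m=\lfloor\sqrt{T/(Cd)}\rfloor\ge2$ and $\mathcal X=[m]^d$. For a word $u$ of length at most $d$, let $X_u$ be the set of experts with prefix $u$. The class $\mathcal L$ consists of the indicators of the sets $X_u$ and of their complements.

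To bound the dimension, consider predicting online whether an unknown expert lies in a given set $X_{u'}$. Keep its longest known prefix $u$, and answer yes exactly when $u'$ is a prefix of $u$. Each mistake reveals a longer prefix, so there are at most $d$ mistakes. Complements are handled in the same way. Any deterministic mistake bound is at least the Littlestone dimension [9], so that dimension is at most $d$.

Fix a learner, and let $p_t$ be its mixed action. Nature maintains a word $u$, initially empty, and a set $S$, initially $[m]$. The experts in $\bigcup_{i\in S}X_{ui}$ are *live*. There are two kinds of rounds.

- If $p_t$ gives the live experts mass at most $1/2$, the round is *open*. The other experts form a union of at most $m$ sets of the class: $\mathcal X\setminus X_u$ and the $X_{ui}$ with $i\notin S$. Nature takes $\ell_t=\tilde\ell_t$ to be the indicator of the heaviest of these. The learner loses at least $1/(2m)$.
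- Otherwise the round is *quiet*, and Nature shows $\tilde\ell_t=0$.

An epoch ends after $N=\lfloor C\rfloor$ quiet rounds. Over those rounds, some $X_{ui}$ with $i\in S$ has received total mass at least $N/(2|S|)$. Define the true loss in those rounds to be its indicator, and remove $i$ from $S$. When one symbol remains, append it to $u$ and reset $S=[m]$.

The construction finishes when $u$ has length $d$, and all later losses are zero. If time runs out first, the quiet rounds of the unfinished epoch get true loss zero.

The learner is deterministic and sees only the reports, so this procedure defines sequences that Nature can fix in advance. An expert is misreported only in the epoch at whose end it ceases to be live. Hence (1) holds. Every expert that stays live has zero loss.

If the construction finishes, the learner loses at least

$$d\sum_{k=2}^m\frac N{2k}\ge\frac{Cd}8\log m.$$

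If it does not, there are at most $Cdm\le T/2$ quiet rounds. The open rounds then cost at least $T/(4m)\ge Cdm/4$. Both cases give the claim. □

## VI. Proof of Theorem 3

Write $d_\epsilon=\dim_\epsilon(\mathcal X,\mathcal G_{\rm lin})$. Since $\mathcal X$ has diameter one, $d_\epsilon\ge1$ for $\epsilon<1/2$ and $d_\epsilon=0$ for $\epsilon>1/2$. Consequently,

$$C/2\le\Psi\le T/2.\tag{11}$$

We begin with the upper bound.

**Lemma 5.** $\mathsf{reg}_{T,C}\le\mathsf{reg}_T+O(\Psi\log T)$.

*Proof.* Fix $\epsilon\ge1/T$ with $d_\epsilon<\infty$. We follow Section IV with $\mathcal G=\mathcal G_{\rm lin}$ and $\lambda=1$. This class is closed under $g\mapsto1-g$.

The centers in Lemma 1 can now be taken to be point masses. Indeed, if a finitely supported distribution solves a subsystem of (5), so does its barycenter. Each inequality in (5) defines a weakly closed subset of $\mathcal X$. If every finite subsystem is solvable, weak compactness therefore gives a point that solves the whole system. Let $y_v\in\mathcal X$ be the center of monitor $v$.

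For $\ell\in\mathcal L$ and $y\in\mathcal X$, there is a function $A[\ell,y]=\langle u,\cdot\rangle+b$, with $\|u\|_*\le1$, that lies below $\ell$ on $\mathcal X$ and equals it at $y$. To obtain it, take a subgradient at $y$ of the convex 1-Lipschitz extension $z\mapsto\inf_{x\in\mathcal X}\{\ell(x)+\|z-x\|\}$.

A suitable constant shift puts $A[\ell,y]$ in $\mathcal G_{\rm lin}$. Shifts affect neither regret nor the sets $V[q,g]$, so we apply them silently when such a function is passed to $\mathsf B$ or used as a test.

We make two changes to Algorithm 1:

- In step 2, we pass $g_t=A[\hat\ell_t,a_t]$ to $\mathsf B$ in place of $\hat\ell_t$.
- In step 5, monitor $v$ uses the tests $g_t$ and $1-A[\ell_{t,s},y_v]$ for $s\le t$.

The choice of $\hat\ell_t$ and the price updates are unchanged. Each monitor still has at most $2T$ tests per round, so Lemma 2 holds.

In Lemma 3, redefine $\xi_t=g_t(x)-\ell_t(x)$, which is at most one. With $y=y_v$, the inequalities (8) become

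$$g_t(x)\le g_t(y)+5\epsilon\le\hat\ell_t(y)+5\epsilon,$$

$$\ell'_t(x)\ge A[\ell'_t,y](x)\ge A[\ell'_t,y](y)-5\epsilon=\ell'_t(y)-5\epsilon.$$

They imply (7) exactly as before, and the rest of that proof is unchanged.

Since $g_t(a_t)=\hat\ell_t(a_t)$, the regret against $x$ equals $\sum_t(g_t(a_t)-g_t(x))+\Delta$. The sum is at most the noise-free regret of $\mathsf B$. Thus (10) gives

$$\mathsf{reg}_{T,C}\le\mathsf{reg}_T+20\epsilon T+O\big(C(d_\epsilon+1)\log T\big).$$

The restriction $\epsilon\ge1/T$ increases the infimum defining $\Psi$ by at most one. The lemma now follows from (11). □

For the lower bound, we need a tree whose margins are bounded above as well as below. Call a tree of depth $n$ *tight* if its nodes carry affine 1-Lipschitz functions and each path $\sigma$ has a point $x_\sigma\in\mathcal X$ with

$$\epsilon\le\sigma_j\,h_{\sigma_{<j}}(x_\sigma)\le3\epsilon\qquad\text{for all }j\le n.\tag{12}$$

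**Lemma 6.** *Let $\epsilon\le1/4$, $J=\lceil\log_2(1/\epsilon)\rceil$ and $B=\log_2(4J)$. If $d_\epsilon\ge D$ for an integer $D\ge1$, there is a tight tree of depth $\lceil D/(2B)\rceil$.*

*Proof.* Fix a shattered tree of depth $D$, and identify its leaves with their points. For a nonempty set $S$ of leaves below a node of height $k$, define the potential $\phi=\log_2|S|-k/2$.

We show by induction on $n\ge1$ that if $\phi>(n-1)B$, then $S$ contains the points of a tight tree of depth $n$. The set of all leaves has $\phi=D/2$, so this proves the lemma.

As long as one child of the current node has less than a quarter of $S$ below it, move to the other child and restrict $S$ accordingly. This increases $\phi$, since $\log_2(3/4)+1/2>0$. A leaf has $\phi=0$, so the process stops at an internal node $(g,\theta)$ with at least a quarter of $S$ on each side.

The margins at this node lie in $[\epsilon,1]$, which is covered by $J$ dyadic intervals. Hence there are $a,b\ge\epsilon$ and subsets $S_+$ and $S_-$, each of size at least $|S|/(4J)$, such that

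$$g-\theta\in[a,2a]\ \text{ on }S_+,\qquad g-\theta\in[-2b,-b]\ \text{ on }S_-.$$

The function

$$h=\frac{2\epsilon}{a+b}\Big(g-\theta-\frac{a-b}2\Big)$$

is affine and 1-Lipschitz, and $\pm h\in[\epsilon,3\epsilon]$ on $S_\pm$. Use it as the root. For $n=1$ we are done. For $n>1$, both $S_+$ and $S_-$ have potential greater than $(n-2)B$, so the induction hypothesis supplies the two subtrees. □

**Lemma 7.** *Every learner can be forced to lose $\Omega(\Psi/\log\log T)$ by true and noisy losses in $\mathcal L$ with $L^*=0$.*

*Proof.* Put $\epsilon=\Psi/(2T)$. By (11), $\epsilon\in[1/(4T),1/4]$. The definition of $\Psi$ gives $Cd_\epsilon\ge\Psi/2$, so Lemma 6 applies with $D=\lceil\Psi/(2C)\rceil$. It gives a tight tree of depth $n=\lceil D/(2B)\rceil$, where $B=O(\log\log T)$.

We use $n$ epochs, each of length

$$N=\lfloor C/(4\epsilon)\rfloor\ge C/(8\epsilon).$$

By (11), $n\le D\le2\Psi/C$, so $nN\le T$. Any remaining rounds have zero true and noisy losses.

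Draw $\sigma\in\{\pm1\}^n$ uniformly, and write $h_j=h_{\sigma_{<j}}$. Starting from $F_0=0$, define

$$G_j=\max\{F_{j-1},\ |h_j|-3\epsilon\},\qquad F_j=\max\Big\{G_j,\ \frac{\epsilon-\sigma_jh_j}2\Big\}.$$

In epoch $j$, the true loss is $F_j$ and the noisy loss is $G_j$. These functions are nonnegative, convex and 1-Lipschitz. By (12) they vanish at $x_\sigma$. Hence they belong to $\mathcal L$, and $L^*=0$.

We check the budget at a point $x$. If $F_j(x)>G_j(x)$, then

$$|h_j(x)|-3\epsilon<F_j(x)\le\frac{\epsilon+|h_j(x)|}2.$$

This forces $|h_j(x)|<7\epsilon$, and so $F_j(x)<4\epsilon$. Since $0\le G_1\le F_1\le G_2\le\cdots$, the nonempty intervals $(G_j(x),F_j(x)]$ are disjoint subsets of $[0,4\epsilon]$. Therefore

$$\sum_t|\ell_t(x)-\tilde\ell_t(x)|=N\sum_j\big(F_j(x)-G_j(x)\big)\le4\epsilon N\le C.$$

The function $h_j$ and all reports through epoch $j$ depend only on $\sigma_{<j}$. In that epoch, $h_j(a_t)$ is thus independent of $\sigma_j$, and

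$$\mathbb E\,F_j(a_t)\ge\mathbb E\,\frac{\epsilon-\sigma_jh_j(a_t)}2=\frac\epsilon2.$$

The expected total loss is at least $nN\epsilon/2\ge nC/16\ge\Psi/(64B)$. Some fixed $\sigma$ forces at least this loss. □

Theorem 3 follows from Lemmas 5 and 7 and the inequality $\mathsf{reg}_{T,C}\ge\mathsf{reg}_T$.

For infinite classes our filter is information-theoretic, and we make no claim about its running time.

**Problem 1** (Open Problem). *Can the gap of $\log T\log\log T$ in Theorem 3 be closed? For which infinite classes can the bound of Theorem 1(a) be attained in polynomial time?*

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

[2] I. Amir, I. Attias, T. Koren, R. Livni, and Y. Mansour. Prediction with corrupted expert advice. In *NeurIPS*, 2020.

[3] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

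[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

[6] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

[8] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[10] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] N. Papagiannis, W. Szpankowski, and C. Wu. Online learning with nasty experts. In *ISIT*, 2025.

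[12] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

[13] J. Sima, N. Papagiannis, C. Wu, and W. Szpankowski. Tight bounds for online learning with adversarially corrupted experts and the limits of adaptive-rates EWA. Manuscript, 2026. https://www.cs.purdue.edu/homes/spa/papers/nasty2026.pdf

[14] T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski. Robust online convex optimization in the presence of outliers. In *COLT*, 2021.

[15] J. Zhang and A. Cutkosky. Unconstrained robust online convex optimization. In *ICML*, 2025.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
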